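# Do Tolerant Users Defeat Content Moderation? Moderation Windows at Equilibrium and under Random Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Dwork, Hays, Kleinberg and Raghavan, users speak at points on a line and take part in a community when they like at least a $\theta$ fraction of its other members. The platform bans speech outside a fixed window. For $\theta\le 1/2$, those authors show that an adversarial order of arrivals and departures can hold every window to a constant number of users. We ask whether this collapse can occur at equilibrium, or when users move in random order.

For any fixed common threshold $\theta\in(0,1/2]$, it cannot. If $\theta<1/2$, some window makes every equilibrium at least $\theta/(1+2\theta)$ times as large as the largest compatible community, and this constant is optimal. At $\theta=1/2$ the optimal constant is $1/3$, and just above $1/2$ it falls to nearly zero. Under uniformly random switching and $\theta\le 1/2$, some window achieves a long-run ratio of at least $\theta/(1+4\theta)-o(1)$. For an arbitrary set of thresholds, one parameter determines the worst-case ratio within a factor of 3 at equilibrium and a factor of 6 under random switching. All of our windows can be found in polynomial time.

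## 1 Introduction

A platform's rules determine who may speak, but users decide whether to show up. Each arrival or departure changes what everyone else sees, and so may prompt further arrivals and departures. A large group of people who would be content together may therefore fail to form, even under well-chosen rules.

Dwork, Hays, Kleinberg and Raghavan [3] measure this loss in a simple model. Each user speaks at a point on a line, likes the speech in an interval containing that point, and participates if she likes at least a $\theta$ fraction of the other participants. The platform chooses a *window* of permitted speech. The benchmark is the *largest compatible community* (LCC), a largest set of users who would all be satisfied with one another's company.

Their main theorem has two regimes. When $\theta>1/2$, a window can secure $2\theta-1$ times the size of the LCC. When $\theta\le1/2$, there are populations in which no window secures more than $O(1)$ users. This suggests that tolerant users are the hardest to moderate.

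The second regime, however, relies on a scheduler who decides when each user moves. The scheduler lets a user in, follows her with "spoilers" who drive her away, lets the spoilers leave, and starts again. A platform might reasonably want to know whether the danger remains without such help. *Can a tolerant population get stuck in a small community under every window?*

**The present work: windows without an adversarial scheduler.** We determine exactly how small the community can be when users share a threshold $\theta$. The table gives the best ratio to the LCC that a window can guarantee, as the size of the LCC grows.

| Common threshold | Worst switching order [3] | Worst equilibrium | Random order, worst start |
|---|---|---|---|
| $0<\theta<1/2$ | $0$ | $\dfrac{\theta}{1+2\theta}$ | between $\dfrac{\theta}{1+4\theta}$ and $\dfrac{\theta}{1+2\theta}$ |
| $\theta=1/2$ | $0$ | $1/3$ | between $1/6$ and $1/3$ |
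| $\theta>1/2$ | $2\theta-1$ | $2\theta-1$ | $2\theta-1$ |

The last row follows from the arguments of [3]. The other entries in the last two columns are new. They show that a threshold slightly *below* one half is as easy to serve at equilibrium as a threshold near $5/8$, while a threshold slightly *above* one half can be ruinous.

We also treat populations that mix tolerant and intolerant users, for which the theorem of [3] gives no positive ratio. For a set $\Theta$ of possible thresholds, we show that a positive ratio can be guaranteed unless thresholds in $\Theta$ approach zero or sums of two thresholds approach one from above.

Section 2 gives the model. Section 3 treats equilibria, and Section 4 treats random switching. Section 5 lists what remains open. Proofs appear in Appendix A.

**Related work.** The closest work is [3], whose model generalizes Schelling's bounded neighborhood model [10]. We know of no later improvement to its bounds for fixed windows. Its positive result finds many users who like *everything* in a window. When $\theta\le 1/2$ there may be only two such users, so we need a different structure. One of our two upper-bound constructions adapts the construction in [3] for $\theta>1/2$ to unequal thresholds. Other theoretical work on moderation concerns revenue models [9] and users who alter their speech strategically [1].

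Evaluating a game by its worst equilibrium follows Koutsoupias and Papadimitriou [8]. Evaluating it by the stationary distributions of random best responses follows Goemans, Mirrokni and Vetta [5]. Good bounds of the first kind need not imply good bounds of the second [5, 7], so we prove the two separately. The effect of the order of moves on efficiency has also been studied in other games [2, 4].

## 2 A Model of Participation under a Moderation Window

**Users.** We use the threshold formulation of [3]. A population $P$ has $n$ users. User $i$ has a speech point $p_i\in\mathbb R$, a closed and possibly unbounded interval $J_i=[l_i,r_i]$ containing $p_i$, and a threshold $\theta_i\in(0,1]$. The extreme thresholds in $P$ are $\theta_{\min}$ and $\theta_{\max}$.

User $i$ *likes* user $j$ if $p_j\in J_i$. She is *willing* at a set $S$ of users if she likes at least $\theta_i|S\setminus\{i\}|$ members of $S\setminus\{i\}$. A set is *compatible* if all of its members are willing at it. The size of a largest compatible set is $s_{\rm opt}(P)$.

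**Windows and switching.** A window is a closed interval $I$, and it *admits* the users with $p_i\in I$. A *state* is a set of admitted users, namely those currently on the platform. When an admitted user gets a turn, she joins or stays if she is willing, and otherwise leaves or stays away.

**Stable and saturated states.** A state is *saturated* if no admitted user outside it is willing. It is *stable*, or an *equilibrium*, if it is also compatible. Stable states need not exist [3], but saturated states always do. We therefore study

$$s_{\rm sat}(P,I)=\min\{|S| : S\text{ is a saturated state}\}.$$

Our lower bounds hold for all saturated states, and our upper bounds are attained by stable states. Both therefore apply to the worst equilibrium.

Saturation also has a dynamic meaning. Call a switching order *arrival-first* if everyone gets infinitely many turns and nobody leaves while an admitted outsider is willing. Every departure then takes place from a saturated state. If nobody ever departs, the platform grows until it is saturated. In either case its size is eventually always at least $s_{\rm sat}(P,I)-1$.

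**Random switching.** Suppose instead that each turn goes to an independent, uniformly random user. This defines a finite Markov chain on states. Let

$$s_{\rm rand}(P,I)=\min_{\pi}\ \mathbb E_{S\sim\pi}|S|,$$

where $\pi$ ranges over the stationary distributions. From every initial state, the long-run average size is almost surely at least $s_{\rm rand}(P,I)$. A stable state is absorbing, so its size bounds both $s_{\rm sat}$ and $s_{\rm rand}$ from above. Both measures allow the bad state to depend on the window.

**Worst-case ratios.** For a nonempty set $\Theta\subseteq(0,1]$, define

$$\rho_{\rm sat}(\Theta)=\lim_{k\to\infty}\ \inf_P\ \max_I\ \frac{s_{\rm sat}(P,I)}{s_{\rm opt}(P)},$$

where $P$ ranges over populations with all thresholds in $\Theta$ and $s_{\rm opt}(P)\ge k$. Define $\rho_{\rm rand}(\Theta)$ in the same way.

## 3 How small can an equilibrium be under the best window?

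### 3.1 Equilibria vs. the largest compatible community: tolerant users

We start with populations in which no threshold exceeds one half.

**Theorem 3.1.** *For any population $P$ with $\theta_{\max}\le1/2$, one can find in polynomial time a window $I$ with*

$$s_{\rm sat}(P,I)\ \ge\ \frac{\theta_{\min}}{1+2\theta_{\max}}\,s_{\rm opt}(P).$$

*If all thresholds equal $1/2$, the factor improves to $1/3$. For a common threshold these factors are optimal:*

$$\rho_{\rm sat}(\{\theta\})=\begin{cases}\theta/(1+2\theta)&\text{if }0<\theta<1/2,\\ 1/3&\text{if }\theta=1/2,\\ 2\theta-1&\text{if }1/2<\theta\le1.\end{cases}$$

The stable states in our upper bounds can be reached from an empty platform by arrivals alone. The same formula therefore gives the exact ratio for the worst-order measure of [3] when orders are restricted to be arrival-first.

An example shows why tolerance helps. Suppose one group of users speaks at distinct negative points, and each member likes exactly the speech at or to the right of her own. A second group is its mirror image. No three of these users all like one another. Yet whoever is on the platform, at least half of the speech is nonnegative or at least half is nonpositive. If $\theta\le 1/2$, every absent member of one of the two groups wants to join. Spoilers can change which group that is, but they cannot deter both.

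In general there are no such clean groups, and the main step is to find a substitute. Call an admitted user *anchored* in a window if her interval contains at least one of its endpoints.

**Lemma 3.2.** *Take a compatible community of size $k$, with members numbered so that $p_1\le\dots\le p_k$. Let $d,g$ be positive integers with $2g\le d\le\lceil\theta_{\min}k\rceil$. There is a block $B=\{a,\dots,b\}$ of $d$ consecutive members, all anchored in $I=[p_a,p_b]$, such that for all $y,z\in I$:*

1. *at least $g$ members of $B$ have $p_i<y\le r_i$, or at most $g-1$ members of $B$ have $r_i<y$;*
2. *at least $g$ members of $B$ have $l_i\le z<p_i$, or at most $g-1$ members of $B$ have $l_i>z$.*

Wherever this window is cut, then, each side has either many users who reach across the cut or few who fail to.

To see where the constant comes from, take a saturated state of size $N$ and cut at its $\theta$ and $1-\theta$ quantiles. Every anchored user whose interval meets the region between the cuts must be present. If $g$ of them reach in from one side, then $\theta N>g$. Otherwise $N>d-2g$. Balancing the two cases gives $N\ge d/(1+2\theta)$.

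The matching construction for $\theta<1/2$ forces the same tradeoff. It has a central group, flanked by two small groups that mostly look outward. Under a narrow window, the center can fail to attract the flanks. Under a wider window, one flank can settle down with outsiders, and together they keep the center away.

### 3.2 Equilibria vs. the largest compatible community: arbitrary thresholds

For a nonempty set $\Theta\subseteq(0,1]$, let

$$\delta(\Theta)=\inf\{\alpha+\beta-1 \;:\; \alpha,\beta\in\Theta\cup\{1\},\ \alpha+\beta>1\}.$$

Taking $\beta=1$ shows that $\delta(\Theta)\le\inf\Theta$. Equality holds if no threshold exceeds $1/2$. If all thresholds exceed $1/2$, then $\delta(\Theta)=2\inf\Theta-1$, which is the constant of [3].

**Theorem 3.3.** *For any population $P$ with thresholds in $\Theta$, one can find in polynomial time a window $I$ with $s_{\rm sat}(P,I)\ge\delta(\Theta)\,s_{\rm opt}(P)/3$. Moreover,*

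$$\delta(\Theta)/3\ \le\ \rho_{\rm sat}(\Theta)\ \le\ \delta(\Theta).$$

Thus every finite set of thresholds permits a positive ratio. If all thresholds are multiples of $1/q$, the ratio is at least $1/(3q)$. The range $\Theta=[0.4,0.5]$ permits a positive ratio, while the range $[0.5,0.6]$ does not.

The parameter comes from considering pairs of LCC members whose intervals together cover the window. If their thresholds sum to at most one, no state can deter both from joining. If their thresholds sum to at least $1+\delta$, their intervals overlap in at least a $\delta$ fraction of the LCC. When the window is narrower than this overlap, one of the two likes all of it.

## 4 What happens when users switch in random order?

A platform under random switching need not settle, and it may spend little time in saturated states. The window of Theorem 3.3 nevertheless keeps it large.

**Theorem 4.1.** *Let $P$ have $n\ge2$ users with thresholds in $\Theta$, and let $I$ be the window of Theorem 3.3. There is an integer $\tau\ge\delta(\Theta)\,s_{\rm opt}(P)/3$ such that, under uniformly random switching:*

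1. *in every stationary distribution, the size of the platform stochastically dominates $\mathrm{Binomial}(\tau,1/2)$;*
2. *from every initial state, the expected size after $t$ turns is at least $(1-e^{-2t/n})\,\tau/2$.*

*Moreover, $\delta(\Theta)/6\le\rho_{\rm rand}(\Theta)\le\delta(\Theta)$.*

By Hoeffding's inequality [6], the stationary probability of having at most $(1/2-\varepsilon)\tau$ users is at most $e^{-2\varepsilon^2\tau}$. Under this window, nearly empty states are exponentially rare in $\tau$. The expected size also recovers from them within about one turn per user.

For tolerant users, a finer analysis comes close to the equilibrium bound.

**Theorem 4.2.** *For any population $P$ with $\theta_{\max}\le1/2$, one can find in polynomial time a window $I$ with*

$$s_{\rm rand}(P,I)\ \ge\ \frac{\theta_{\min}}{1+4\theta_{\max}}\,s_{\rm opt}(P)-2\sqrt{s_{\rm opt}(P)}.$$

*For a common threshold $\theta\le1/2$, we have $\theta/(1+4\theta)\le\rho_{\rm rand}(\{\theta\})\le\rho_{\rm sat}(\{\theta\})$. For $\theta>1/2$, we have $\rho_{\rm rand}(\{\theta\})=2\theta-1$.*

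For $\theta<1/2$ the two bounds differ by a factor less than $3/2$, and this factor tends to one as $\theta\to0$. The loss relative to Theorem 3.1 arises because users may be leaving at one end of the window while others arrive at the other.

## 5 Conclusion and extensions

With a fixed common threshold of at most one half, a well-chosen window sustains a community proportional in size to the LCC, both at equilibrium and under random switching. For general thresholds, the obstacles are thresholds near zero and pairs of thresholds whose sum is slightly above one. Several questions remain.

**The exact ratio under random switching.** We have not determined $\rho_{\rm rand}(\{\theta\})$ for $\theta\le1/2$. It may equal the equilibrium ratio, or persistent turnover may carry an additional cost.

**Exact constants for mixed populations.** Theorem 3.3 leaves a factor of 3. Theorem 3.1 shows that no single multiple of $\delta(\Theta)$ is exact, since $\rho_{\rm sat}/\delta$ can equal $1$ and can approach $1/2$.

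**Multiple dimensions.** Lemma 3.2 depends on the order of the line. We do not know what replaces it in richer content spaces.

## References

[1] S. Ahmadi, A. Blum, H. Xu and F. Yao. Strategic filtering for content moderation: Free speech or free of distortion? arXiv:2507.20061, 2025.

[2] S. Chawla, J. Naor, D. Panigrahi, M. Singh and S. W. Umboh. Timing matters: Online dynamics in broadcast games. arXiv:1611.07745, 2016.

[3] C. Dwork, C. Hays, J. Kleinberg and M. Raghavan. Content moderation and the formation of online communities: A theoretical framework. *ACM Web Conference*, 2024. arXiv:2310.10573.

[4] M. Feldman, Y. Snappir and T. Tamir. The efficiency of best-response dynamics. arXiv:2002.11461, 2020.

[5] M. Goemans, V. Mirrokni and A. Vetta. Sink equilibria and convergence. *FOCS*, 2005.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

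[7] R. Konda, R. Chandan and J. R. Marden. Quality of non-convergent best response processes in multi-agent systems through sink equilibrium. arXiv:2405.20426, 2024.

[8] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.

[9] Y. Liu, P. Yildirim and Z. J. Zhang. Implications of revenue models and technology for content moderation strategies. *Marketing Science* 41, 2022.

[10] T. C. Schelling. Dynamic models of segregation. *Journal of Mathematical Sociology* 1, 1971.

## Appendix A: Deferred Proofs

### A.1 Finding the block

**Proof of Lemma 3.2.** Let $N_i\subseteq\{1,\dots,k\}$ be the set of members whom member $i$ likes, including herself. It is an interval of integers containing $i$. Compatibility gives

$$|N_i|\ge1+\theta_i(k-1)\ge\theta_ik,\tag{1}$$

so $|N_i|\ge d$.

Call an index $x\in\{1,\dots,k-2g+2\}$ a *start* if at least $g$ of the $2g-1$ members $i=x,\dots,x+2g-2$ have $\min N_i\ge x$. The index $1$ is a start. Let $a$ be the largest start, and let $A$ be a set of $g$ members witnessing this. Put $b=a+d-1$.

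Each $i\in A$ has $\min N_i\ge a$ and $|N_i|\ge d$, so $\max N_i\ge b$. Hence $b\le k$, and $r_i\ge p_b$ for all $i\in A$.

Every $i\in B=\{a,\dots,b\}$ is anchored. Otherwise $N_i$ would lie strictly between $a$ and $b$, and would have fewer than $d$ elements.

*Part 1.* If $p_{a+2g-2}<y$, then all members of $A$ have $p_i<y\le r_i$. Otherwise, any member of $B$ with $r_i<y$ is among the first $2g-1$ members of $B$ and lies outside $A$. There are at most $g-1$ such members.

*Part 2.* Let $x$ be the largest index in $\{a+1,\dots,b-2g+2\}$ with $p_{x-1}\le z$. It exists because $2g\le d$ and $p_a\le z$. Since $x$ is not a start, there is a set $A'$ of $g$ members among $x,\dots,x+2g-2$ with $\min N_i\le x-1$. They belong to $B$ and satisfy $l_i\le p_{x-1}\le z$.

If $p_x>z$, all members of $A'$ have $l_i\le z<p_i$. If $p_x\le z$, maximality forces $x=b-2g+2$. Any member of $B$ with $l_i>z$ is then among the last $2g-1$ members of $B$ and lies outside $A'$. There are at most $g-1$ such members. ∎

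In all lower bounds, we write $k=s_{\rm opt}(P)$ and apply the lemma to an LCC. We always use $g\le\lceil d/3\rceil$, which ensures $2g\le d$ when $d\ge2$. Our algorithms examine the $O(n^2)$ windows whose endpoints are speech points. They never need to compute an LCC.

For such a window $I$, let $M$ be the set of all anchored users. For $y,z\in I$, define

$$\begin{aligned}R(y)&=|\{i\in M:p_i<y\le r_i\}|,\\ L(z)&=|\{i\in M:l_i\le z<p_i\}|,\\ Q(y,z)&=|\{i\in M:r_i\ge y,\ l_i\le z\}|.\end{aligned}$$

These functions change only at speech points and interval endpoints. The minimizations over $y,z$ below therefore take polynomial time. The window of Lemma 3.2 satisfies, for all $y,z\in I$,

$$R(y)\ge g\quad\text{or}\quad L(z)\ge g\quad\text{or}\quad Q(y,z)\ge d-2(g-1).\tag{2}$$

### A.2 Two constructions

A *stack* is a set of identical users. A window admits all of a stack or none of it. We ignore windows that admit nobody, whose only state is empty.

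The first construction adapts the one for $\theta>1/2$ in [3, Theorem 3.2].

**Lemma A.1.** *If $\alpha,\beta\in(0,1]$ and $\gamma=\alpha+\beta-1>0$, then $\rho_{\rm sat}(\{\alpha,\beta\})$ and $\rho_{\rm rand}(\{\alpha,\beta\})$ are at most $\gamma$.*

**Proof.** For a large integer $k$, put

$$n_1=\lfloor(1-\beta)(k-1)\rfloor,\qquad n_2=\lfloor(1-\alpha)(k-1)\rfloor,\qquad m=k-n_1-n_2.$$

Then $\gamma k\le m\le\gamma k+3$. Once $\gamma m>1$, there is an integer $u$ with $(1-\beta)m<u<\alpha m$. Let $v=m-u$, so that $u,v\ge1$ and $v<\beta m$.

For each $j=1,\dots,k$, create two stacks:

- $u$ *left* users at $-j$, with interval $[-j,\infty)$ and threshold $\beta$;
- $v$ *right* users at $j$, with interval $(-\infty,j]$ and threshold $\alpha$.

Take the stacks at $\pm1$, any $n_1$ further left users, and any $n_2$ further right users. Among these $k$ users, a left user dislikes at most $n_1\le(1-\beta)(k-1)$, and a right user dislikes at most $n_2\le(1-\alpha)(k-1)$. Thus $s_{\rm opt}\ge k$.

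Suppose a window admits users on both sides. Its two outermost stacks contain $m$ users who all like one another. Any other admitted left user likes only $v<\beta m$ of them, and any other admitted right user likes only $u<\alpha m$. This state is stable.

If a window admits only one side, the admitted stack farthest from zero is stable, because no other admitted user likes it. Every window therefore has a stable state of size at most $\gamma k+3$. ∎

**Lemma A.2.** *Both $\rho_{\rm sat}(\{\theta\})$ and $\rho_{\rm rand}(\{\theta\})$ are at most $\theta/(1+2\theta)$ if $\theta<1/2$, and at most $1/3$ if $\theta=1/2$.*

**Proof.** For a large integer $h$, put $s=\lfloor h/\theta\rfloor+1$. Then

$$\theta(s-1)\le h<\theta s\qquad\text{and}\qquad s\ge2h+1.$$

Use the following stacks, where $j=3,\dots,f+2$ and $f$ is chosen below.

| Stack | Speech point | Size | Interval |
|---|---|---|---|
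| $F_{-j}$ | $-j$ | $s-h$ | $[-j,2]$ |
| $X_-$ | $-2$ | $h$ | $(-\infty,-1]$ |
| $K_-$ | $-1$ | $h$ | $[-2,2]$ |
| $K_0$ | $0$ | $s-2h$ | $[-2,2]$ |
| $K_+$ | $1$ | $h$ | $[-2,2]$ |
| $X_+$ | $2$ | $h$ | $[1,\infty)$ |
| $F_j$ | $j$ | $s-h$ | $[-2,j]$ |

We first show that every window has a stable state of size at most $s$.

*Case 1: some $F$ stack is admitted.* By symmetry, assume one on the left is admitted. Take the leftmost admitted stack, together with $X_-$ if it is admitted. These users all like one another. If $X_-$ is admitted, the state has size $s$, and every other admitted user likes at most $h<\theta s$ of its members. If $X_-$ is not admitted, every other admitted user likes none of them.

*Case 2: no $F$ stack is admitted, and all three $K$ stacks are.* Take the three $K$ stacks. These $s$ users all like one another, and a user in $X_\pm$ likes only $h<\theta s$ of them.

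*Case 3: all other windows.* Up to symmetry, all admitted users lie in $X_-\cup K_-\cup K_0$, which has size $s$. Take every admitted user. Users in the $K$ stacks like everyone present. A user in $X_-$ dislikes someone only if all three stacks are admitted. She then likes $2h-1\ge\theta(s-1)$ others, so she is willing.

It remains to exhibit a large compatible community.

Suppose $\theta<1/2$. Put $d=s+2h$ and $f=\lfloor(1-\theta)(d-1)/(2\theta)\rfloor$. Take the five central stacks and one user from each $F$ stack. This set has size $k=d+2f$, where

$$\frac{d-1}{\theta}-2<k-1\le\frac{d-1}{\theta}.$$

It is compatible if each member likes at least $d-1$ others. Members from the $K$ and $F$ stacks do. Members from $X_\pm$ like $f+2h-1$ others, which suffices if $f\ge s$. As $h\to\infty$, we have $d/s\to1+2\theta$, and hence

$$\frac fs\ \to\ \frac{(1-\theta)(1+2\theta)}{2\theta}=1+\frac{(1-2\theta)(1+\theta)}{2\theta}>1.$$

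So the set is compatible for large $h$, and $s/k\to\theta/(1+2\theta)$.

Now suppose $\theta=1/2$, so that $s=2h+1$. Set $f=3h$ and delete all users with speech point greater than $1$. Every window still has a stable state of size at most $s$, since it admits the same users as some window for the full population. Take the three $K$ stacks, $X_-$, and one user from each remaining $F$ stack. Each of these $k=6h+1$ users likes at least $3h$ others. The set is compatible, and $s/k\to1/3$. ∎

In both constructions, the stable states are reachable from the empty state by arrivals alone. In Case 3 of Lemma A.2, let $X_-$ arrive first. In every other case, all members of the state like one another.

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** The upper bounds follow from Lemma A.2 and from Lemma A.1 with $\alpha=\beta=\theta$. We prove the lower bounds.

*A certificate for saturated states.* Let $\theta=\theta_{\max}\le1/2$, and define

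$$\phi(I)=\min_{y,z\in I,\ y\le z}\ \max\left\{\frac{R(y)}{\theta},\ \frac{L(z)}{\theta},\ Q(y,z)\right\}.$$

We claim that $s_{\rm sat}(P,I)\ge\phi(I)$.

Let $S$ be saturated, with size $N$. Everyone is willing at the empty state, so $N\ge1$. List the speech points of $S$ as $x_1\le\dots\le x_N$. Put $m=\lceil\theta N\rceil$, $y=x_m$ and $z=x_{N+1-m}$. Since $\theta\le1/2$, we have $y\le z$.

A user counted by $Q(y,z)$ is anchored, so her interval contains $x_1,\dots,x_m$ or contains $x_{N+1-m},\dots,x_N$. If she were outside $S$, she would be willing. She therefore belongs to $S$, and $Q(y,z)\le N$.

A user counted by $R(y)$ is also counted by $Q(y,z)$. She thus belongs to $S$ and speaks strictly to the left of $x_m$. Hence $R(y)\le m-1<\theta N$. Symmetrically, $L(z)<\theta N$. This proves the claim.

*Choosing the window.* The platform maximizes $\phi$. Put $s=\theta_{\min}k/(1+2\theta)$ and $d=\lceil\theta_{\min}k\rceil$. If $d=1$, a window consisting of one speech point has $\phi\ge1\ge s$.

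If $d\ge 2$, apply Lemma 3.2 with $g=\lceil\theta s\rceil\le\lceil d/4\rceil$. Then $g/\theta\ge s$, and

$$d-2(g-1)\ge\theta_{\min}k-2\theta s=s.$$

By (2), the resulting window has $\phi\ge s$.

*All thresholds equal to $1/2$.* Here $d=\lceil k/2\rceil$. If $d=1$, a one-point window gives $\phi\ge1\ge k/3$. Otherwise apply Lemma 3.2 with $g=\lceil d/3\rceil$.

By (1), every $N_i$ has at least $(k+1)/2$ elements, so it contains the index $\lceil k/2\rceil$. Thus $r_i\ge l_j$ for all members $i,j$. When $y\le z$, there cannot be both a member with $r_i<y$ and a member with $l_j>z$. For such $y,z$, the last alternative in (2) improves to $Q(y,z)\ge d-(g-1)$. Therefore

$$\phi\ge\min\{2g,\ d-g+1\}\ge2d/3\ge k/3.$$

*A common threshold $\theta>1/2$.* We recall the argument of [3]. With $d=\lceil\theta k\rceil$, every $N_i$ contains $\{k-d+1,\dots,d\}$. Under the window spanned by these $2d-k\ge(2\theta-1)k$ members, each of them is willing at every state. They all belong to every saturated state. ∎

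**Proof of Theorem 3.3.** Write $\delta=\delta(\Theta)$.

*Upper bound.* Enlarging $\Theta$ cannot increase either worst-case ratio. Lemma A.1 bounds both ratios by $\alpha+\beta-1$ whenever $\alpha,\beta\in\Theta$ and $\alpha+\beta>1$. Both are also at most $\alpha$ for each $\alpha\in\Theta$: use Lemma A.2 if $\alpha\le1/2$, and Lemma A.1 with $\beta=\alpha$ otherwise. Taking the infimum gives

$$\rho_{\rm sat}(\Theta)\le\delta\qquad\text{and}\qquad\rho_{\rm rand}(\Theta)\le\delta.\tag{3}$$

*A certificate for every state.* Given a window $I$, call an anchored user *full* if her interval contains $I$. Otherwise call her *left* or *right*, according to the endpoint her interval contains. Form a bipartite graph by joining a left user $i$ to a right user $j$ when

$$J_i\cap J_j\ne\varnothing\qquad\text{and}\qquad\theta_i+\theta_j\le1.$$

Let $\tau(I)$ be the number of full users plus the size of a minimum vertex cover of this graph. In a bipartite graph, the minimum size of a vertex cover equals the maximum size of a matching (König's theorem). So $\tau(I)$ is computable in polynomial time. The platform maximizes it.

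Let $W(S)$ be the set of admitted users who are willing at $S$. We claim that

$$|S\cup W(S)|\ge\tau(I)\qquad\text{for every state }S.\tag{4}$$

Full users are always willing. Consider an edge $ij$ with $i,j\notin S$. The two intervals cover $I$, so the numbers of members of $S$ liked by $i$ and by $j$ sum to at least $|S|\ge(\theta_i+\theta_j)|S|$. One of $i,j$ is therefore willing. Thus $S\cup W(S)$ contains all full users and a vertex cover, which proves (4).

A saturated state contains $W(S)$, so $s_{\rm sat}(P,I)\ge\tau(I)$.

*Some window has $\tau(I)\ge\delta k/3$.* If $\delta k\le1$, a window consisting of one speech point suffices. Otherwise apply Lemma 3.2 with $d=\lceil\delta k\rceil$ and $g=\lceil d/3\rceil$. This is allowed because $\delta\le\theta_{\min}$.

Taking $y=z$ in the lemma shows that every point of $I$ lies in the intervals of at least $\min\{g,\ d-2g+2\}=g$ members of $B$.

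Let $i,j\in B$ be a left user and a right user. Then $N_i\subseteq\{1,\dots,b-1\}$ and $N_j\subseteq\{a+1,\dots,k\}$. By (1),

$$(\theta_i+\theta_j)k\le(b-1)+(k-a)=k+d-2<(1+\delta)k.$$

The definition of $\delta$ forces $\theta_i+\theta_j\le1$. So $i$ and $j$ are adjacent whenever their intervals meet.

Let $T$ consist of the full users and a minimum vertex cover. The intervals of the left users in $B\setminus T$ cover a closed subset of $I$ that misses its right endpoint. Those of the right users in $B\setminus T$ cover a closed subset that misses its left endpoint. These two subsets are disjoint, because $T$ covers every edge.

Since $I$ is connected, some point of $I$ lies in neither subset. At least $g$ members of $B$ have intervals containing that point, and all of them belong to $T$. Hence $\tau(I)\ge g\ge\delta k/3$. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.1.** Take $\tau=\tau(I)$. From a state of size $j$, the size increases with probability at least $(\tau-j)/n$, by (4). It decreases with probability at most $j/n$.

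Let $\pi_j$ be the probability of size $j$ under a stationary distribution. The size changes by at most one per turn, so the stationary flows from $j$ to $j+1$ and from $j+1$ to $j$ are equal. Hence

$$(\tau-j)\pi_j\le(j+1)\pi_{j+1}\qquad(0\le j<\tau).$$

The binomial probabilities $q_j=2^{-\tau}\binom\tau j$ satisfy this with equality, so $\pi_j/q_j$ is nondecreasing on $\{0,\dots,\tau\}$. It follows that $\sum_{i\le j}\pi_i\big/\sum_{i\le j}q_i$ is also nondecreasing. At $j=\tau$ it is at most one. This proves part 1.

Let $e_t$ be the expected size after $t$ turns. The same transition bounds give $e_{t+1}\ge(1-2/n)e_t+\tau/n$. Induction yields $e_t\ge(1-(1-2/n)^t)\,\tau/2$, which proves part 2.

The bounds on $\rho_{\rm rand}(\Theta)$ follow from part 1 and (3). ∎

**Proof of Theorem 4.2.** The upper bounds follow from Lemmas A.1 and A.2, together with the formula in Theorem 3.1. For a common threshold $\theta>1/2$, the always-willing users from the proof of Theorem 3.1 are present with probability one under every stationary distribution. This gives the ratio $2\theta-1$.

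Now let $\theta=\theta_{\max}\le1/2$ and $s=\theta_{\min}k/(1+4\theta)$. The claim is trivial if $s\le2\sqrt k$. Assume otherwise. Then $\theta k\ge s>2\sqrt k$, so

$$\sqrt k>2/\theta\ge4.\tag{5}$$

*Choosing the window.* The platform maximizes

$$\psi(I)=\min_{y,z\in I}\ \max\left\{\frac{R(y)}{2\theta},\ \frac{L(z)}{2\theta},\ Q(y,z)\right\}.$$

Here we do not require $y\le z$. Apply Lemma 3.2 with $d=\lceil\theta_{\min}k\rceil\ge2$ and $g=\lceil2\theta s\rceil\le\lceil d/3\rceil$. We have $d-2(g-1)\ge\theta_{\min}k-4\theta s=s$. By (2), the window chosen by the platform has $\psi\ge s$.

*A drift inequality.* For a state $S$, let $N=|S|$ and $X=|S\cap M|$, and let $w$ be the number of willing users in $M$. We claim that

$$w-X\ \ge\ 2\theta(s-N)-2\qquad\text{whenever }X\le s.\tag{6}$$

If $N=0$, then $X=0$ and $w=|M|\ge2\theta s$, because $\psi\ge s$.

If $N\ge1$, list the speech points of $S$ as $x_1\le\dots\le x_N$, and put

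$$m=\lceil\theta(N-1)\rceil+1,\qquad y=x_m,\qquad z=x_{N+1-m}.$$

These are well defined because $m-1\le\lfloor N/2\rfloor$. A user whose interval contains $m$ of the listed points is willing, whether or not she is in $S$. Consequently, every user counted by $Q(y,z)$ is willing.

Every user counted by $R(y)$ is willing as well. If her interval contains the left endpoint of $I$, it contains $x_1,\dots,x_m$. If it contains the right endpoint, it contains $x_m,\dots,x_N$. These points belong to $N-m+1\ge N/2$ users other than herself. By symmetry, every user counted by $L(z)$ is willing.

If $Q(y,z)\ge s$, then

$$w-X\ge s-X\ge2\theta(s-X)\ge2\theta(s-N),$$

and (6) holds.

Otherwise $R(y)\ge2\theta s$ or $L(z)\ge2\theta s$. At most $m-1$ members of $S$ speak strictly to the left of $y$, and at most $m-1$ speak strictly to the right of $z$. So at least $X-2(m-1)$ members of $S\cap M$ have $y\le p_i\le z$. These users are counted by $Q(y,z)$, and hence are willing, but they are counted by neither $R(y)$ nor $L(z)$. Therefore

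$$w\ \ge\ 2\theta s+X-2(m-1)\ \ge\ 2\theta s+X-2\theta N-2,$$

which proves (6).

*Averaging.* Fix a stationary distribution, and put $\ell=\lceil\sqrt k\rceil$. The interval $(s-\ell,s]$ contains $\ell$ integers, all positive. Choose one of them, $c$, with $\Pr[X=c]\le1/\ell$.

Let $u$ count the absent willing users in $M$, and let $v$ count the present unwilling users in $M$. Then $u-v=w-X$ and $v\le X$.

In one turn, $\min\{X,c\}$ increases with probability $(u/n)\mathbf 1_{X<c}$ and decreases with probability $(v/n)\mathbf 1_{X\le c}$. Its expected change is zero by stationarity, so

$$\mathbb E\big[(w-X)\mathbf 1_{X<c}\big]=\mathbb E\big[v\,\mathbf 1_{X=c}\big]\le\frac c\ell\le\frac{\theta k}{\ell}.$$

By (5), $1/\theta\le\ell$. Thus (6) gives $w-X\ge2\theta(s-\ell-N)$ on the event $X<c$, and therefore

$$\mathbb E\big[(s-\ell-N)\mathbf 1_{X<c}\big]\le\frac{k}{2\ell}.$$

On the event $X\ge c$ we have $N\ge c>s-\ell$, so the inequality remains true without the indicator. Using (5) once more,

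$$\mathbb E[N]\ \ge\ s-\ell-\frac{k}{2\ell}\ \ge\ s-\frac32\sqrt k-1\ \ge\ s-2\sqrt k.$$

The stationary distribution was arbitrary, which completes the proof. ∎
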